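# Saturation and converse results for enhanced convergence rates of Tikhonov regularization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced convergence rates for Tikhonov regularization in Banach spaces are known as upper bounds that depend on the smoothness of the image space. We prove a corresponding saturation theorem, in which convexity takes the place of smoothness. Let the image space be $q$-convex. Assume that, at an interior solution, the operator and the penalty have Taylor remainders of order $r>1$, the derivative of the operator has non-closed range, and that of the penalty is non-zero. Then the $r$-th power of the worst case error is never $o(\delta^{rq/(r+q-1)})$, whichever nondecreasing function of the residual norm and whichever parameter choice are used. The exponent is sharp for all $r$ and $q$. In a reflexive preimage space, attaining it forces the strong source condition. For quadratic penalties and linear isomorphisms from a Hilbert space onto a Sobolev space $H^a(\mathbb T^d)$, we determine the saturation exponent in two situations. Every number in $(1/2,1)$ occurs for a residual norm arbitrarily close to the $L^2$-norm. For $L^m$-residuals with $1<m<\infty$ and $a>d/2$, we find the best rate and all non-zero solutions that attain it.

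## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ act between real Banach spaces. A solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

is to be recovered from data with $\|y^\delta-y\|\le\delta$. Tikhonov regularization approximates it by minimizers $x_\alpha^\delta$ of

$$\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x),\qquad \alpha>0. \tag{1.2}$$

For a linear operator $F=A$ with non-closed range between Hilbert spaces, with $p=2$ and $R(x)=\|x\|^2$, the limits of this method are classical. The worst case error is $o(\delta^{2/3})$ only if $x^\dagger=0$, and it is $\mathcal O(\delta^{2/3})$ exactly if $x^\dagger\in\mathcal R(A^*A)$ (see [6, 14]). The proofs of these *saturation* and *converse* results use spectral theory.

In Banach spaces the sufficiency part was developed in [7, 15] and by Neubauer, Hein, Hofmann, Kindermann and Tautenhahn [16]. Write $A=F'(x^\dagger)$ and $\xi=dR(x^\dagger)$, and let $J(y)=\{w\in Y^*:\langle w,y\rangle=\|w\|^2=\|y\|^2\}$. Suppose that $Y$ is $s$-smooth and that the Bregman distance satisfies $D_R(x,x^\dagger)\le C\|x-x^\dagger\|^r$ near $x^\dagger$. Under standard existence, nonlinearity and smallness assumptions, [16, Theorem 3.3] shows that the source condition

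$$\xi\in A^*J(Av)\quad\text{for some } v\in X \tag{1.3}$$

yields, for every $p\ge1$ and a suitable a-priori choice of $\alpha$,

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\big(\delta^{\frac{rs}{r+s-1}}\big). \tag{1.4}$$

The underlying question in [16] is which factors limit the best possible rates, and whether the residual term is among them. This calls for lower bounds. The order $\delta^{4/3}$ has been called the Bregman saturation order [2], but we know of no saturation theorem for general operators between Banach spaces.

The closest results are the following. Grasmair [4, Section 5] determined the strongest non-trivial form of a dual variational inequality and related it to (1.3). This concerns a sufficient condition for rates rather than the error itself. The converse results in [3, 13] treat linear problems in the low rate region, and [18] gives minimax bounds over Besov balls. For nonlinear problems in Hilbert spaces, saturation of the discrepancy principle is proved in [10, 17]. It is also known that $\delta^{2/3}$ can be exceeded with sparsity penalties [5] or with operator-dependent seminorms in the residual [1].

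We show that the *convexity* of the residual norm imposes a barrier. If $Y$ is $q$-convex and the local assumptions of Section 2 hold, then the $r$-th power of the worst case error is not

$$o\big(\delta^{\frac{rq}{r+q-1}}\big).$$

If it has this order and $X$ is reflexive, then (1.3) holds (Theorem 3.4). The operator may be nonlinear, and no compactness, smallness or source condition is assumed. The proof compares the regularized solutions for two data sets $y\pm Az$, where $z$ is a substitute for a singular vector. In Section 4 the same comparison gives exact saturation exponents for linear smoothing operators.

## 2. Preliminaries

Let $R:X\to[0,\infty]$, $\mathcal D:=\mathcal D(F)\cap\{R<\infty\}$, and $F(x^\dagger)=y$. To treat norms and Bregman distances together, we measure the error by $\Delta(x-x^\dagger)$. The following conditions are in force in Sections 2 and 3.

**(A1)** $Y$ is $q$-convex for some $2\le q<\infty$: there is $c_q>0$ such that $1-\|\frac{u_1+u_2}2\|\ge c_q\|u_1-u_2\|^q$ for all unit vectors $u_1,u_2$.

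**(A2)** $\Delta:X\to[0,\infty)$ is convex and even, $\{\Delta\le1\}$ is bounded, and for some $1<r_1\le r_2$,
$$\mu^{r_1}\Delta(h)\le\Delta(\mu h)\le\mu^{r_2}\Delta(h)\qquad(\mu\ge1,\ h\in X).$$

**(A3)** There are a bounded linear operator $A:X\to Y$, an element $\xi\in X^*$ and $L,\rho>0$ such that $\Delta(h)\le\rho$ implies $x^\dagger+h\in\mathcal D$ and
$$\|F(x^\dagger+h)-y-Ah\|+|R(x^\dagger+h)-R(x^\dagger)-\langle\xi,h\rangle|\le L\Delta(h).$$

**(A4)** $\mathcal R(A)$ is not closed, and $\xi\ne0$.

**(A5)** For some $r>1$ we have $|\langle\xi,h\rangle|^r\le L\Delta(h)$ whenever $\Delta(h)\le\rho$, and
$$\kappa:=\frac{rq}{r+q-1}<r_1.$$

The case $\xi=0$ must be excluded, since it allows arbitrarily fast rates [16, Proposition 3.1]. From (A2) we get

$$\Delta\Big(\sum_{i=1}^n\mu_ih_i\Big)\le n^{r_2}\max_i\Delta(h_i)\qquad\text{if all }|\mu_i|\le1. \tag{2.1}$$

We write $c,C$ for positive constants that may change from line to line, and $\asymp$ for two-sided estimates. For $1<m<\infty$ and elements $u,v$ of a Hilbert space, put $j_m(u)=|u|^{m-2}u$. We use the standard fact that

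$$\tfrac12(|u|^m+|v|^m)-\big|\tfrac{u+v}2\big|^m\ \asymp\ \langle j_m(u)-j_m(v),u-v\rangle\ \asymp\ (|v|+|u-v|)^{m-2}|u-v|^2. \tag{2.2}$$

The Bregman distance of $|\cdot|^m$ is of the same order. These estimates follow from homogeneity, Taylor's formula and compactness in two dimensions.

**Example 2.1.** (a) For $\Delta(h)=\|h\|^r$ with $r>1$, conditions (A2) and (A5) hold automatically. Condition (A3) follows from (A9) and (A10) of [16] if $x^\dagger$ is interior to $\mathcal D$ and $F$ is continuous at $x^\dagger$.

(b) Let $X=L^\ell(\Omega)$, $2\le\ell<\infty$, and $R(x)=\frac1\ell\|x\|^\ell$. Then
$$\Delta(h):=\int_\Omega\int_0^{|h|}(|x^\dagger|+t)^{\ell-2}\,t\,dt\ \asymp\ D_R(x^\dagger+h,x^\dagger)$$
satisfies (A2) with $r_1=2$ and $r_2=\ell$. The Cauchy–Schwarz inequality gives $|\langle\xi,h\rangle|^2\le2\|x^\dagger\|^\ell\Delta(h)$, so (A5) holds with $r=2$.

Let $\mathcal P(y^\delta)$ be the set of all $x\in\mathcal D$ for which no $x'\in\mathcal D$ satisfies both
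$$\|F(x')-y^\delta\|<\|F(x)-y^\delta\|\quad\text{and}\quad R(x')<R(x).$$
It contains every minimizer of $f(\|F(x)-y^\delta\|)+\alpha R(x)$, for every nondecreasing real function $f$ and every $\alpha>0$. It also contains the solutions of the residual method and of the method of quasi-solutions. We study

$$E(\delta):=\sup_{\|y^\delta-y\|\le\delta}\ \inf_{x\in\mathcal P(y^\delta)}\Delta(x-x^\dagger),\qquad\inf\emptyset:=\infty. \tag{2.3}$$

A lower bound for $E$ applies even if $f$ and $\alpha$ are chosen with knowledge of $y^\delta$ and $x^\dagger$.

The next lemma provides the substitute for singular vectors. It is in the spirit of results on real interpolation of couples whose intersection is not closed in the sum [9, 11]. We give a direct proof that allows a non-homogeneous $\Delta$.

**Lemma 2.2.** There is $c_0\in(0,1)$ with the following property. For every $b>0$ there are arbitrarily small $\delta>0$ and elements $z\in X$ such that, with $\Lambda=b\delta^\kappa$,

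$$\|Az\|\le\delta,\qquad\Delta(z)\le\Lambda,\qquad\|A(z-h)\|\ge c_0\delta\ \text{ whenever }\Delta(h)\le c_0\Lambda. \tag{2.4}$$

*Proof.* Put $\theta=\kappa/r_1<1$ and fix $\beta\in(\theta,1)$. Choose $M>1$ with $2M^{\theta-\beta}\le\frac14$ and $2M^{\beta-1}\le\frac14$.

The sets $K_\delta=\{\Delta\le b\delta^\kappa\}$ are convex, symmetric, bounded and absorbing. By (A2), $K_{\mu\delta}\subset\mu^\theta K_\delta$ for $\mu\ge1$. Let $|\cdot|_\delta$ be the Minkowski functional of $AK_\delta+\delta B_Y$, where $B_Y$ is the closed unit ball.

Given $0<\varepsilon\le1/M$, choose $\delta_1\in(0,\varepsilon)$ with $\delta_1^{\beta-1}>4\varepsilon^{\beta-1}$. There is a unit vector $y_0\in\mathcal R(A)$ whose distance from $(2\delta_1)^{-1}AK_1$ exceeds $\frac12$. Otherwise, successive approximation would give every $y'\in\mathcal R(A)$ a preimage of norm at most $C\|y'\|$, and $\mathcal R(A)$ would be closed. Hence $|y_0|_{\delta_1}\ge(2\delta_1)^{-1}$.

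Consider $\phi(\delta)=\delta^\beta|y_0|_\delta$ on $(0,1]$. It is bounded, because $y_0\in\mathcal R(A)$ and $K_1\subset\delta^{-\theta}K_\delta$. Moreover, $\phi(\delta_1)>2\varepsilon^{\beta-1}$, whereas $\phi\le\varepsilon^{\beta-1}$ on $[\varepsilon,1]$. So there is $\delta<\varepsilon$ with $\phi(\delta)>\frac12\sup\phi$.

Rescale $y_0$ so that $|y_0|_\delta=1$. Then $|y_0|_{M\delta}<2M^{-\beta}$ and $|y_0|_{\delta/M}<2M^\beta$. By the choice of $M$, we can write $y_0=Ah_1+y_1=Ah_2+y_2$ with
$$h_1\in\tfrac14K_\delta,\quad\|y_1\|\le\tfrac M4\delta,\qquad h_2\in\tfrac M4K_\delta,\quad\|y_2\|\le\tfrac14\delta.$$
The element $z=(h_2-h_1)/M$ lies in $K_\delta$ and satisfies $\|Az\|\le\delta$. Suppose that $\|A(z-h)\|\le\delta/(4M)$ for some $h\in(4M)^{-1}K_\delta$. Then
$$y_0=A(h_1+Mh)+MA(z-h)+y_2\in\tfrac12(AK_\delta+\delta B_Y),$$
which contradicts $|y_0|_\delta=1$. By (A2), the assertion follows with $c_0=(4M)^{-r_2}$. ∎

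## 3. Saturation and converse results

For $\Lambda>0$ define
$$\mathcal G(\Lambda):=\{z-h:\ \Delta(z)\le\Lambda,\ \Delta(h)\le\Lambda,\ x^\dagger+h\in\mathcal P(y+Az)\}.$$
These sets increase with $\Lambda$. For $g\in\mathcal G(\Lambda)$, the element $Ag$ is the linearized residual of an accurate regularized solution. We first show that all such residuals are short, and that any two of them are nearly parallel unless one is very short.

**Lemma 3.1.** There are $C,\Lambda_0>0$ such that the following holds for $0<\Lambda\le\Lambda_0$.

(i) If $g\in\mathcal G(\Lambda)$, $\Delta(g')\le\Lambda$ and $\langle\xi,g'\rangle\ge\langle\xi,g\rangle$, then $\|Ag\|\le\|Ag'\|+C\Lambda$.

(ii) If $g\in\mathcal G(\Lambda)$, then $\|Ag\|\le C\Lambda^{1/r}$.

(iii) If $g_1,g_2\in\mathcal G(\Lambda)$ and $Ag_i=t_iu_i$ with $t_i>0$ and $\|u_i\|=1$, then
$$\min\{t_1,t_2\}\,\big(1-\big\|\tfrac{u_1+u_2}2\big\|\big)\le C\Lambda.$$

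*Proof.* Fix $v_0\in X$ with $\langle\xi,v_0\rangle=1$.

(i) Write $g=z-h$ as in the definition. Put $C_0=(1+3^{r_2})L$ and $h'=z-g'-2C_0\Lambda v_0$. Since $r_1>1$, we have $\Delta(2C_0\Lambda v_0)\le\Lambda$ for small $\Lambda$. Thus $\Delta(h')\le3^{r_2}\Lambda$ by (2.1), and (A3) gives
$$R(x^\dagger+h')-R(x^\dagger+h)\le\langle\xi,g-g'\rangle-2C_0\Lambda+C_0\Lambda<0.$$
Because $x^\dagger+h\in\mathcal P(y+Az)$, the residual norm at $x^\dagger+h'$ is at least that at $x^\dagger+h$. Using (A3) again, we obtain
$$\|Ag\|\le\|A(g'+2C_0\Lambda v_0)\|+C_0\Lambda.$$

(ii) By (A5), $|\langle\xi,g\rangle|\le C\Lambda^{1/r}$. So $g'=|\langle\xi,g\rangle|v_0$ satisfies $\Delta(g')+\|Ag'\|\le C\Lambda^{1/r}$ for small $\Lambda$. Apply (i) with $C\Lambda^{1/r}$ in place of $\Lambda$.

(iii) We may assume $\langle\xi,g_1\rangle/t_1\le\langle\xi,g_2\rangle/t_2$. With $t=\min\{t_1,t_2\}$, put
$$g'=g_1-\frac t2\Big(\frac{g_1}{t_1}-\frac{g_2}{t_2}\Big).$$
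Then $\langle\xi,g'\rangle\ge\langle\xi,g_1\rangle$, and $\Delta(g')\le4^{r_2}\Lambda$ by (2.1). Since $Ag'=(t_1-t)u_1+t\,\frac{u_1+u_2}2$, part (i) yields
$$t_1\le t_1-t+t\big\|\tfrac{u_1+u_2}2\big\|+C\Lambda.\qquad∎$$

If the order in (ii) is attained, then the source condition follows.

**Lemma 3.2.** Assume that

$$X\text{ is reflexive and }\ \|h\|^r\le C\Delta(h)\ \text{ whenever }\Delta(h)\le\rho. \tag{3.1}$$

Let $\Lambda_n\to0$, $g_n\in\mathcal G(\Lambda_n)$ and $t_n:=\|Ag_n\|\ge c\Lambda_n^{1/r}$. Then a subsequence of $g_n/t_n$ converges weakly to some $v$, and a positive multiple of $v$ satisfies (1.3).

*Proof.* By (3.1) the sequence $g_n/t_n$ is bounded. Pass to a subsequence with weak limit $v$. Then $\|Av\|\le1$. Put $\beta=\langle\xi,v\rangle$.

Let $v'\in X$ satisfy $\langle\xi,v'\rangle>\beta$. Lemma 3.1 (ii) shows that $t_n\to0$. Since $r,r_1>1$, it follows that
$$\Lambda_n':=\max\{\Lambda_n,\Delta(t_nv')\}=o(t_n).$$
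For large $n$, Lemma 3.1 (i) applies with $g'=t_nv'$ and gives $t_n\le t_n\|Av'\|+C\Lambda_n'$. Hence $\|Av'\|\ge1$.

We have shown that $\|Av'\|<1$ implies $\langle\xi,v'\rangle\le\beta$. As $\xi\ne0$, this gives $\beta>0$ and $|\langle\xi,v'\rangle|\le\beta\|Av'\|$ for all $v'\in X$. By the Hahn–Banach theorem, $\xi=A^*w$ with $\|w\|\le\beta$. Finally,
$$\beta=\langle w,Av\rangle\le\|w\|\,\|Av\|\le\beta,$$
so $\|w\|=\beta$, $\|Av\|=1$ and $w\in J(\beta Av)$. ∎

The next identity compares opposite perturbations of the data. The two regularization parameters involved need not be related.

**Lemma 3.3.** Let $0<\Lambda'\le\Lambda$, $\Delta(z)\le\Lambda$ and $\|Az\|\le\delta$. Assume that $E(\delta)<\Lambda'$ and that $A(z-h)\ne0$ whenever $\Delta(h)\le\Lambda'$. Then there are $g_\pm\in\mathcal G(\Lambda)$ with $Ag_\pm=t_\pm u_\pm$ and $\|u_\pm\|=1$, a number $0<\tau\le\min\{t_+,t_-\}$, and $\bar h$ with $\Delta(\bar h)\le\Lambda'$ such that

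$$A(z-\bar h)=\tau(u_+-u_-). \tag{3.2}$$

*Proof.* Choose $x^\dagger+h_\pm\in\mathcal P(y\pm Az)$ with $\Delta(h_\pm)\le\Lambda'$, and put $g_\pm=\pm z-h_\pm$. Then $t_\pm=\|Ag_\pm\|>0$. Identity (3.2) holds with
$$\tau=\frac{t_+t_-}{t_++t_-},\qquad\bar h=\frac{t_-h_+-t_+h_-}{t_++t_-}.$$
Since $\Delta$ is convex and even, $\Delta(\bar h)\le\Lambda'$. ∎

We can now prove the main result.

**Theorem 3.4.** Let (A1) – (A5) hold.

(i) The worst case error satisfies
$$\limsup_{\delta\to0}\ \delta^{-\frac{rq}{r+q-1}}E(\delta)>0.$$

(ii) If this upper limit is finite and (3.1) holds, then $x^\dagger$ satisfies the source condition (1.3).

*Proof.* Fix $b>0$. Take $\delta$, $z$ and $\Lambda=b\delta^\kappa\le\Lambda_0$ from Lemma 2.2, and suppose that $E(\delta)<c_0\Lambda$. Lemma 3.3 applies with $\Lambda'=c_0\Lambda$. By (2.4), (3.2), (A1) and Lemma 3.1 (iii),

$$(c_0\delta)^q\le\tau^q\|u_+-u_-\|^q\le C\Lambda\tau^{q-1}, \tag{3.3}$$

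where $C$ does not depend on $b$.

(i) Lemma 3.1 (ii) gives $\tau\le C\Lambda^{1/r}$. Since $1+(q-1)/r=q/\kappa$, estimate (3.3) implies $c_0^q\le Cb^{q/\kappa}$. This is false for small $b$. For such $b$ we therefore have $E(\delta)\ge c_0b\delta^\kappa$ at arbitrarily small $\delta$.

(ii) Choose $b$ so large that $E(\delta)<c_0b\delta^\kappa$ for all small $\delta$. Then (3.3) holds along a sequence $\delta\to0$. It gives $t_+\ge\tau\ge c\Lambda^{1/r}$, with $c$ depending on $b$. Lemma 3.2 completes the proof. ∎

The exponent cannot be improved for any pair $r,q$.

**Proposition 3.5.** For all $r>1$ and $q\ge2$ there is a linear problem satisfying (A1) – (A5) with $\Delta(h)=\|h\|^r=rD_R(x^\dagger+h,x^\dagger)$ for which $E(\delta)=\mathcal O(\delta^\kappa)$.

*Proof.* Take $X=\ell^r$, $Y=\ell^q$, $(Ax)_k=2^{-k}x_k$ for $k\ge0$, $R(x)=1+x_0+\frac1r\|x\|^r$ and $x^\dagger=0$. Let $x$ minimize (1.2) with $p=q$ and $\alpha=t^{q-1}$, where $t=\delta^{\kappa/r}\ge\delta$.

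The problem decouples. For $k\ge1$, comparison with the value $0$ gives $\alpha|x_k|^r/r\le|y_k^\delta|^q/q$. Comparison with the value $y_0^\delta$ shows that $x_0$ is bounded. Its optimality condition then gives $|x_0-y_0^\delta|^{q-1}\le C\alpha$. Hence
$$\|x\|^r\le C(t^r+\delta^qt^{1-q})\le C\delta^\kappa.\qquad∎$$

## 4. Exact exponents for smoothing operators

In this section $X$ is a Hilbert space, $R(x)=\frac12\|x\|^2$ and $x^\dagger\ne0$. The operator $F=A$ is a linear isomorphism from $X$ onto $H^a=H^a(\mathbb T^d)$, where $a>0$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Adjoints refer to the $L^2$-pairing, so $\|A^*w\|\asymp\|w\|_{H^{-a}}$. We take $\Delta(h)=\|h\|^2$ and $r=2$, and write
$$e(\delta):=E(\delta)^{1/2}$$
for the worst case norm error. Conditions (A1) – (A5) and (3.1) hold for all spaces $Y$ below.

We use the following special case of [16, Theorem 3.3]:

$$Y\text{ is }s\text{-smooth and (1.3) holds}\quad\Longrightarrow\quad e(\delta)=\mathcal O\big(\delta^{\frac s{s+1}}\big). \tag{4.1}$$

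Recall that $L^m$ is $\min\{m,2\}$-smooth and $\max\{m,2\}$-convex, and that duality exchanges smoothness and convexity with conjugate exponents [12, Section 1.e].

### 4.1. Norms close to the Hilbert norm

Let $Q_0$ be the projection onto the constants, and let $Q_k$, $k\ge1$, be the Fourier projection onto frequencies of modulus in $[2^{k-1},2^k)$. Fix $0<\varepsilon\le1$, put $\varepsilon_k=\varepsilon(k+1)^{-2}$, and define
$$N_\theta(u):=\Big(\|u\|_2^\theta+\sum_{k\ge0}\varepsilon_k\|Q_ku\|_2^\theta\Big)^{1/\theta},\qquad1<\theta\le2.$$
For $1<m\le2$, let $Y_m$ be $L^2$ with the norm $N_m$. For $2<m<\infty$, let $Y_m$ be $L^2$ with the norm dual to $N_{m/(m-1)}$.

These norms do not depend on $A$ or $a$, and they differ from $\|\cdot\|_2$ by a factor of at most $1+2\varepsilon$. The space $(L^2,N_\theta)$ embeds isometrically into $\ell^\theta(L^2)$ and hence, by means of Gaussian variables, into an $L^\theta$-space. So $Y_m$ is $\min\{m,2\}$-smooth and $\max\{m,2\}$-convex.

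**Theorem 4.1.** In the setting of this section, let $Y=Y_m$ with $1<m<\infty$.

(i) For every $x^\dagger\ne0$ and all small $\delta$, we have $e(\delta)\ge c\,\delta^{\frac m{m+1}}|\log\delta|^{-1}$.

(ii) If $x^\dagger=A^*w^\dagger$ with $w^\dagger\in C^\infty$, then $e(\delta)=\mathcal O\big(\delta^{\frac m{m+1}}|\log\delta|^2\big)$.

*Proof.* (i) For large $k$ put $\sigma=2^{-ka}$ and $\lambda=b\varepsilon_k\sigma^m$. Choose $z$ with $\|z\|=\lambda$ and $Az=Q_kAz$. Then $\|Az\|\le\delta_k:=C_1\lambda\sigma$ for a fixed $C_1$. Since $\|Q_kAh\|_2\le C\sigma\|h\|$, there is a fixed $\eta\in(0,1)$ such that
$$\|Q_kA(z-h)\|_2\ge c\lambda\sigma\qquad\text{for }\|h\|\le\eta\lambda.$$

Suppose that $e(\delta_k)<\eta\lambda$. Lemma 3.3, with $\Lambda=\lambda^2$ and $\Lambda'=\eta^2\lambda^2$, gives
$$\|Q_k(u_+-u_-)\|_2\ge c\lambda\sigma/\tau,\qquad\|Q_ku_\pm\|_2\le C\lambda\sigma/\tau.$$
It follows that
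$$1-\big\|\tfrac{u_++u_-}2\big\|\ge c\,\varepsilon_k(\lambda\sigma/\tau)^m.$$
For $m>2$ this is a consequence of $m$-convexity. For $m\le2$, apply (2.2) to the $k$-th term of $N_m^m$, use convexity for the other terms, and note that $1-t\ge(1-t^m)/m$.

Lemma 3.1 now yields $\varepsilon_k(\lambda\sigma)^m\le C\lambda^2\tau^{m-1}\le C\lambda^{m+1}$, that is, $1\le Cb$. For small $b$ this is a contradiction. Thus
$$e(\delta_k)\ge\eta\lambda=c\,\varepsilon_k^{1/(m+1)}\delta_k^{m/(m+1)}.$$
The assertion follows because $e$ is nondecreasing, $\delta_k/\delta_{k+1}$ is bounded and $k\asymp|\log\delta_k|$.

(ii) The derivative of $N_\theta^\theta/\theta$ is the bijective duality mapping
$$\Psi_\theta(w)=j_\theta(w)+\sum_k\varepsilon_kj_\theta(Q_kw),$$
where $j_\theta$ refers to the Hilbert space $L^2$. If $m\le2$, write $w^\dagger=\Psi_m(u)$. Then $\|Q_ku\|_2\le\|u\|_2^{2-m}\|Q_kw^\dagger\|_2$, so $u\in H^a=\mathcal R(A)$. Hence (1.3) holds and (4.1) applies.

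Let $m>2$ and $\theta=m/(m-1)$. As in [4], we work with the dual optimality conditions. Let $K$ be the least integer with $2^{-Ka}\le\delta^m$, and put $t_0=\delta^{m/(m+1)}$ and $t=t_0/\varepsilon_K$. The minimizer $x$ of (1.2) with $p=m$ and $\alpha=t^{m-1}$ satisfies
$$x=A^*w,\qquad y^\delta-Ax=t\Psi_\theta(w).$$
From $tN_\theta(w)^{\theta-1}=\|y^\delta-Ax\|\le\|y^\delta\|$ and $t\ge\delta$ we get $\|w\|_2\le C\delta^{1-m}$. Therefore $\omega=\sum_{k\le K}Q_k(w-w^\dagger)$ satisfies
$$\|x-x^\dagger-A^*\omega\|\le C\delta.$$
It remains to show that $G:=\|A^*\omega\|\le Ct$.

Denote the $L^2$-norms of $Q_k\omega$, $Q_kw^\dagger$ and $Q_k(y^\delta-y)$ by $\omega_k$, $\beta_k$ and $\zeta_k$. The $\beta_k$ decay faster than every power of $2^{-k}$. For $k\le K$ we have $Q_k(w-\omega)=Q_kw^\dagger$, and thus $\|Q_k\Psi_\theta(w-\omega)\|_2\le2\beta_k^{\theta-1}$. Since $\omega_k\le C2^{ka}G$, this gives $|\langle\Psi_\theta(w-\omega),\omega\rangle|\le CG$. Pair the identity
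$$A(x-x^\dagger)+t\big(\Psi_\theta(w)-\Psi_\theta(w-\omega)\big)=y^\delta-y-t\Psi_\theta(w-\omega)$$
with $\omega$ and use (2.2). The result is
$$G^2+ct_0\sum_{k\le K}(\beta_k+\omega_k)^{\theta-2}\omega_k^2\le\sum_{k\le K}\zeta_k\omega_k+CtG.$$

For indices with $\omega_k>\beta_k$, Young's inequality absorbs $\zeta_k\omega_k$ into the left side. The total remainder is at most $Ct_0^{1-m}\sum\zeta_k^m\le Ct_0^{1-m}\delta^m=Ct_0^2$. For the other indices, $\omega_k\le\beta_k^{1/m}(C2^{ka}G)^{1-1/m}$, so they contribute at most $C\delta G^{1-1/m}$. Hence
$$G^2\le C\big(tG+t_0^2+\delta G^{1-1/m}\big),$$
which implies $G\le Ct$. ∎

### 4.2. Residuals in Lebesgue spaces

For $Y=L^m$ with $m\ne2$, there is a gap between (4.1) and Theorem 3.4. It can be closed by using the convexity of the norm locally on $\mathbb T^d$. Interpolation inequalities of the kind used in the sufficiency part appear in [8] in the analysis of $L^1$-fitting.

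**Theorem 4.2.** In the setting of this section, let $a>d/2$ and $Y=L^m(\mathbb T^d)$ with $1<m<\infty$. Put
$$\nu:=d\max\Big\{0,\frac1m-\frac12\Big\},\qquad\gamma:=\frac{2a}{3a+\nu}.$$

(i) There is no $x^\dagger\ne0$ with $e(\delta)=o(\delta^\gamma)$.

(ii) For $x^\dagger\ne0$, the rate $e(\delta)=\mathcal O(\delta^\gamma)$ holds if and only if $x^\dagger=A^*(|u|^{m-2}u)$ for some $u\in H^a$ which, in the case $m<2$, has no zeros.

*Proof.* **Step 1: sufficiency in (ii).** For $m\ge2$ this is (4.1). Let $m<2$ and $u=Av$, so that $|u|\asymp1$. Put $t=\delta^\gamma$, and let $x$ minimize (1.2) with $p=m$ and $\alpha=t^{m-1}$. Write
$$h=x-x^\dagger+tv,\qquad f=Ah,\qquad\zeta=y^\delta-y.$$
With $j_m$ acting pointwise, the optimality condition is $x=A^*j_m(u+(\zeta-f)/t)$. Subtract $x^\dagger=A^*j_m(u)$ and pair with $h$. By (2.2),
$$t\|h\|^2-t^2\langle v,h\rangle=\int\varrho\,(\zeta-f)f,\qquad\text{where }\varrho\asymp(1+|\zeta-f|/t)^{m-2}.$$

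We must bound $M:=\|h\|/t$, and may assume $M\ge\max\{1,2\|v\|\}$. Since $a>d/2$, we have $|f|\le CMt$. Distinguishing the cases $|f|\le2|\zeta|$ and $|f|>2|\zeta|$ gives
$$\varrho\,(\zeta-f)f\le C|\zeta||f|-cM^{-1}f^2.$$
Put $\beta=\nu/a\in(0,1)$. Hölder's inequality, the embedding $H^\nu\subset L^{m/(m-1)}$ and interpolation yield
$$M^2t^3+M^{-1}\|f\|_2^2\le C\delta\|f\|_2^{1-\beta}(Mt)^\beta.$$
Now $\delta=t^{(3+\beta)/2}$. With $P=t^{-3/2}\|f\|_2$, the last estimate becomes
$$M^2+M^{-1}P^2\le CP^{1-\beta}M^\beta.$$
The second term on the left gives $P\le CM$, and the first then gives $M\le C$. Thus $\|x-x^\dagger\|\le Ct$.

**Step 2: reduction of the remaining claims.** Assume $e(\delta)=\mathcal O(\delta^\gamma)$. Let $n$ run through the powers of $2$, and put
$$\lambda=bn^{-2a},\qquad\delta=\lambda n^{-a-\nu},\qquad\text{so that }\delta^\gamma=b^{\gamma-1}\lambda.$$
Call $(\eta,b)$ *admissible* if $e(\delta)<\eta\lambda$ for all large $n$. For each $\eta\in(0,1)$, all large $b$ are admissible. If $e(\delta)=o(\delta^\gamma)$, then all $b>0$ are admissible.

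We shall find $\eta,c>0$ such that, for every admissible $(\eta,b)$ and all large $n$,

$$\|Ag\|\ge cn^{-2a}\quad\text{for some }g\in\mathcal G(\lambda^2). \tag{4.2}$$

Lemma 3.1 (ii) then bounds $b$ from below, which proves (i). Lemma 3.2 gives (1.3), which is the representation of $x^\dagger$ in (ii). The absence of zeros is shown in Step 3.

Put $\varphi(\mu,t)=(\mu+t)^{m-2}t^2$. By (2.2), Lemma 3.1 (iii) with $\Lambda=\lambda^2$ takes the form

$$\min\{t_1,t_2\}\int\varphi(|u_1|,|u_1-u_2|)\le C\lambda^2. \tag{4.3}$$

In the next two steps, $c$ and $C$ do not depend on $b$ or $n$.

**Step 3: the case $m<2$.** Fix an integer $l\ge a$, and let $\psi=\partial_1^l\psi_0$ with $0\ne\psi_0\in C_c^\infty((0,1)^d)$. Divide the torus into cubes $I$ of side $1/n$, and let $\psi_I$ be the copy of $\psi$ dilated to $I$. Interpolation between $L^2$ and $H^{\pm l}$ gives $\|\psi_I\|_{H^{\pm a}}\le Cn^{\pm a-d/2}$.

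Define $z_I$ by $Az_I=c_1\lambda n^{d/2-a}\psi_I$, with $c_1$ so small that $\|z_I\|\le\lambda$ and $\|Az_I\|_m\le\delta$. Testing with $\psi_I$ shows that, for a sufficiently small fixed $\eta$,

$$n^d\int_I|A(z_I-h)|\ge c\lambda n^{d/2-a}\qquad\text{whenever }\|h\|\le\eta\lambda. \tag{4.4}$$

Let $(\eta,b)$ be admissible, and apply Lemma 3.3 to every $z_I$. Among the resulting $2n^d$ residuals, let $Ag_*=t_*u_*$ be a longest one.

Fix $I$, and let $f=\tau(u_+-u_-)$ be the corresponding function (3.2). Pointwise, $|f|/(2\tau)\le\max_\pm|u_\pm-u_*|$. Apply (4.3) to the pairs $u_*,u_\pm$. Since $\varphi(\mu,t)/t$ increases in $t$ and $\tau\le t_\pm\le t_*$, we obtain
$$t_*\int\varphi\Big(|u_*|,\frac{|f|}{2t_*}\Big)\le\tau\int\varphi\Big(|u_*|,\frac{|f|}{2\tau}\Big)\le C\lambda^2.$$

For nonnegative functions $U,V$, the mean of $\varphi(U,V)$ over $I$ is at least $\varphi$ evaluated at the means of $U$ and $V$. This follows from the Cauchy–Schwarz inequality and the concavity of $t^{2-m}$. Let $\mu_I$ be the mean of $|u_*|$ over $I$. Using (4.4) and then $t_*\le C\lambda$, we find
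$$n^{-2a}\le Ct_*\Big(\mu_I+\frac{\lambda n^{d/2-a}}{t_*}\Big)^{2-m}\le Ct_*\mu_I^{2-m}+C\lambda n^{(d/2-a)(2-m)}.$$
The last term is $o(n^{-2a})$. For large $n$ we thus have

$$n^{-2a}\le Ct_*\min_I\mu_I^{2-m}. \tag{4.5}$$

Since $\min_I\mu_I\le\|u_*\|_m=1$, this proves (4.2).

Together with $t_*\le Cbn^{-2a}$, estimate (4.5) also bounds all $\mu_I$ from below, uniformly in $n$. By Lemma 3.2, a subsequence of $u_*$ converges weakly in $H^a$, and hence uniformly, to $Av$, where a positive multiple of $v$ satisfies (1.3). It follows that $Av$ has no zeros.

**Step 4: the case $m\ge2$.** Let $\chi$ be the function $\cos(2\pi n\,\cdot)$ of the first coordinate. Define $z$ by $Az=c_1\lambda n^{-a}\chi$, with $c_1$ so small that $\|z\|\le\lambda$ and $\|Az\|_m\le\delta$.

Let $T$ be translation by $1/(2n)$ in that coordinate, and put $S=(\mathrm{Id}-T)^l$ with an integer $l\ge a$. Then $S\chi=2^l\chi$ and $\|Sf\|_2\le Cn^{-a}\|f\|_{H^a}$. Consequently,

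$$\|SA(z-h)-2^lc_1\lambda n^{-a}\chi\|_2\le C\eta\lambda n^{-a}\qquad\text{for }\|h\|\le\eta\lambda. \tag{4.6}$$

In particular, $\|A(z-h)\|_m\ge c\lambda n^{-a}$ for these $h$ if $\eta$ is below some fixed $\eta_1>0$.

For admissible $(\eta,b)$ with $\eta<\eta_1$, let $f=\tau(u_+-u_-)$ be given by Lemma 3.3. As in (3.3), we have $(\lambda n^{-a})^m\le C\lambda^2\tau^{m-1}$. Therefore
$$\lambda^2/\tau\le C(bn^{-a})^{m/(m-1)}.$$
By Lemma 3.1 (iii) and $m$-convexity, the vectors $u_+$ belonging to $n$ and $2n$ differ by $\mathcal O(n^{-a/m})$ in $L^m$. The same holds for the vectors belonging to one $n$ and two admissible pairs. Here the implied constants may depend on the pairs. Hence $u_+$ converges in $L^m$ to a unit vector $u_0$ that does not depend on $(\eta,b)$.

Choose $\mu>0$ such that $\Omega=\{|u_0|>2\mu\}$ has positive measure. Let $\Omega_n$ be the subset of $\Omega$ on which $|T^iu_+|>\mu$ for $i=0,\dots,l$. Since $T^iu_+\to u_0$ in $L^m$, we have $|\Omega\setminus\Omega_n|\to0$. The Riemann–Lebesgue lemma gives $\int_{\Omega_n}\chi^2\to|\Omega|/2$.

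Now fix $\eta<\eta_1$ sufficiently small in terms of $|\Omega|$. For large $n$, estimates (4.6) and (4.3) yield
$$c\lambda^2n^{-2a}\le\int_{\Omega_n}|Sf|^2\le4^l\int_{\{|u_+|>\mu\}}f^2\le C\tau^2\int|u_+|^{m-2}|u_+-u_-|^2\le C\tau\lambda^2.$$
Thus $t_+\ge\tau\ge cn^{-2a}$, which is (4.2). ∎

## 5. Discussion

### 5.1. The exponents 2/3 and 4/3

Let $X$ and $Y$ be Hilbert spaces and $R(x)=\|x-x^*\|^2$. Suppose that $F'$ is Lipschitz continuous near an interior solution $x^\dagger\ne x^*$ and that $A=F'(x^\dagger)$ has non-closed range. Theorem 3.4 excludes the worst case rate $o(\delta^{2/3})$ for every parameter choice. It also shows that the rate $\mathcal O(\delta^{2/3})$ implies $x^\dagger-x^*\in\mathcal R(A^*A)$.

For the $L^\ell$-penalties of Example 2.1 (b) and a Hilbert space $Y$, the Bregman rate $\delta^{4/3}$ of [16] cannot be improved at any solution satisfying (A3) and (A4).

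The conditions $r=s=2$ alone do not imply such a barrier. The spaces $Y_m$ with $m>2$ are $2$-smooth, yet Theorem 4.1 gives Bregman exponents arbitrarily close to $2$ as $m$ grows.

### 5.2. The role of the residual term

Consider a quadratic penalty on a Hilbert space, with $Y$ being $s$-smooth and $q$-convex, and let both our assumptions and those of [16, Theorem 3.3] hold. The best norm exponent then lies between
$$\frac s{s+1}\quad\text{and}\quad\frac q{q+1}.$$
No nondecreasing function of the residual norm can move it above the second number. A change of the norm itself can, however small that change is. By Theorem 4.1, both ends occur as saturation exponents for the same operator.

The two moduli do not determine the exponent in general. For $m<2$, the spaces $Y_m$ and $L^m$ are both $m$-smooth and $2$-convex. For the operators of Theorem 4.2, their saturation exponents nevertheless differ:
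$$\frac m{m+1}<\frac{2a}{3a+d(1/m-1/2)}<\frac23.$$

### 5.3. Limitations

The general lower bound holds along a sequence of noise levels. This restriction is already necessary for Hilbert space operators with large spectral gaps. Assumptions (A1) and (A3) exclude $L^1$- and $L^\infty$-residuals, active constraints, and penalties with a kink at $x^\dagger$. The results of Section 4 are proved only for linear periodic problems, and Theorem 4.1 determines the exponent but leaves a logarithmic gap in the rate.
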